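# Cut Problems and the Limits of Semidefinite Relaxations in Scheduling with Few Weights

Claude

*Autonomous unpublished manuscript*

We study the minimization of total weighted completion time on a fixed number $m$ of unrelated machines, without release dates or preemption, when the job weights come from a fixed set $\Omega$ of positive integers. We determine the complexity for every $m$ and every $\Omega$. The cases $m=1$ and $|\Omega|=1$ are classical and easy. We show that the case $m=|\Omega|=2$ is easy as well, by reducing it to a minimum cut problem. All remaining cases are strongly NP-hard, by a reduction from MaxCut. They include two machines with weights $\{1,2,3\}$ and three machines with weights $\{1,2\}$.

The same boundary holds, without complexity assumptions, for relaxations whose feasible region depends only on the weights and on the order of the Smith ratios on each machine. The easy cases have exact linear relaxations of polynomial size. In every other case, a semidefinite relaxation of this kind with gap at most $1+n^{-4}$ for $n$ jobs needs size $2^{n^{\Omega(1)}}$ in the worst case.

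Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems—*sequencing and scheduling*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Complexity dichotomy, discrepancy, minimum cut, semidefinite relaxations, unrelated machines

## 1. INTRODUCTION

Once jobs have been assigned to machines, their total weighted completion time is minimized by sorting each machine according to Smith's ratio rule [Smith 1956]. What remains is a quadratic problem in assignment variables. Skutella [Skutella 2001] used this view to bring convex quadratic and semidefinite relaxations into scheduling. For two unrelated machines he adapted the semidefinite approach to MaxCut, and for two identical machines he gave a reduction to MaxCut itself.

We ask how far this approach can be taken. When can the relaxation be strengthened until it is exact? Does the scheduling problem contain MaxCut, or only a simple special case of it? Both answers turn out to depend on just two numbers, those of the machines and of the distinct weights.

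**The scheduling problem.** There are $n$ jobs, forming a set $J$, and $m$ machines. Job $j$ has weight $w_j>0$ and needs time $p_{ij}>0$ on machine $i$. All jobs are available at time zero and run without interruption, and the objective is $\sum_j w_jC_j$, where $C_j$ is the completion time of $j$. For fixed $m$ and a fixed nonempty set $\Omega$ of positive integers, we write $\mathrm{R}m\,|\,w_j\in\Omega\,|\sum w_jC_j$ for the problem with weights in $\Omega$. We call $(m,\Omega)$ *easy* if $m=1$, or $|\Omega|=1$, or $m=|\Omega|=2$. Otherwise we call it *hard*.

**Known results.** With equal weights the problem is a bipartite assignment problem [Horn 1973; Bruno et al. 1974]. With arbitrary weights it is NP-hard on two identical machines [Bruno et al. 1974], but this hardness needs large weights. On a fixed number of identical machines there is a fully polynomial time approximation scheme (FPTAS) [Sahni 1976], and polynomially bounded weights can be handled exactly in polynomial time [Lee and Uzsoy 1992].

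A fixed number of unrelated machines admits a polynomial time approximation scheme [Afrati et al. 1999]. The problem is fixed-parameter tractable when both the largest weight and the largest processing time are parameters [Knop and Koutecký 2018]. If $m$ is part of the input, it is MaxSNP-hard [Hoogeveen et al. 1998]. The proof in [Skutella 2001, Section 7] uses only two weights, but it needs two machines for every variable of a formula. We know of no published hardness result in which both the number of machines and the number of weights are bounded.

**A new polynomial case.** We solve the problem on two machines with any two weights by one minimum cut computation and two bipartite matchings. The cut formulation gives an exact linear relaxation of size $O(n^3)$.

**New lower bounds.** For every hard pair $(m,\Omega)$ we prove strong NP-hardness. Thus, unless P=NP, the known approximation results for two unrelated machines cannot be improved to an FPTAS even for weights $1$, $2$, and $3$. The reduction starts from MaxCut, so it runs in the opposite direction to Skutella's.

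The same construction gives an unconditional lower bound of $2^{n^{\Omega(1)}}$ on the size of semidefinite relaxations with gap at most $1+n^{-4}$. Here the feasible region may depend on the weights and the Smith orders, while the numerical processing times enter only the objective. This bound builds on the work of Lee, Raghavendra, and Steurer [Lee et al. 2015].

The difficulty in the reduction is that the processing times determine both the linear and the quadratic part of the objective. We want each job to be nearly indifferent between two machines, and this ties its position on one machine to its position on the other. In our instances the two positions differ by a shift proportional to the weight. Two different shifts suffice to carry many binary values along the schedule. A third shift, or a third machine, lets us compare any two of these values without disturbing the others.

**Related recent results.** For an arbitrary number of machines, the ratio $3/2$ of [Skutella 2001] was first improved in [Bansal et al. 2016]; see [Tong and Xu 2026] for later progress. Pseudopolynomial running times on identical machines are studied in [Hermelin et al. 2025; Bringmann et al. 2026]. Chen, van der Gaast, and Zhang [Chen et al. 2026] use the quadratic form of the objective to prove strong NP-hardness of a single machine problem with modes and tails. The weights in their reduction vary with the input.

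**Organization of the paper.** Section 2 gives the algorithm for two machines and two weights. Section 3 expresses a discrepancy problem as a scheduling problem, and Section 4 reduces MaxCut to that discrepancy problem. Section 5 treats relaxations.

We write $Z$ for the value of an assignment of jobs to machines, sequenced by Smith's rule, and $Z^*$ for the optimum. The *ratio* of job $j$ on machine $i$ is $s_{ij}:=p_{ij}/w_j$. A *Smith order* of machine $i$ lists all jobs by nondecreasing $s_{ij}$.

## 2. TWO MACHINES AND TWO WEIGHTS

### 2.1 The objective function

Under Smith's rule, the jobs assigned to machine $i$ contribute

$$
\sum_{j} w_j^2s_{ij}+\sum_{j<k}w_jw_k\min\{s_{ij},s_{ik}\}
\;=\;\frac12\int_0^\infty\bigl(W_i(t)^2+Q_i(t)\bigr)\,dt. \tag{1}
$$

The sums range over the jobs on machine $i$. The values $W_i(t)$ and $Q_i(t)$ are the sums of $w_j$ and of $w_j^2$, respectively, over those of them with $s_{ij}\ge t$. This standard identity follows by expanding the square; compare [Goemans and Williamson 2000].

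For the rest of this section let $m=2$, and let $J$ be partitioned into classes $J^1,J^2$ with weights $\omega_1,\omega_2$. These two weights may be part of the input.

**THEOREM 2.1.** *On two unrelated machines with at most two distinct weights, an optimal schedule can be found by one minimum cut computation in a network with $O(n^2)$ nodes and $O(n^3)$ arcs, followed by two bipartite matching computations. Moreover, $Z^*$ is the value of a linear program with $O(n^3)$ variables and constraints whose feasible region depends only on the classes and the Smith orders.*

### 2.2 Replacing assignments by counts

Fix a Smith order for each machine. For $k=1,\dots,n$, let $U_{ik}$ consist of the last $k$ jobs in the order of machine $i$. Let $d_{ik}\ge0$ be the $k$th largest ratio on machine $i$ minus the $(k+1)$st largest, where the $(n+1)$st is taken to be zero.

Suppose that an assignment puts $\alpha_{ik}^q$ jobs of $J^q\cap U_{ik}$ on machine $i$. By (1), its value is

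$$
\sum_{i,k}d_{ik}\left(\omega_1^2\binom{\alpha^1_{ik}+1}{2}+\omega_2^2\binom{\alpha^2_{ik}+1}{2}+\omega_1\omega_2\,\alpha^1_{ik}\alpha^2_{ik}\right). \tag{2}
$$

Every job is on one of the two machines, so

$$
\alpha^q_{1k}+\alpha^q_{2\ell}\;\ge\;N^q_{k\ell}:=|J^q\cap U_{1k}\cap U_{2\ell}|\qquad\text{for all }q,k,\ell. \tag{3}
$$

These inequalities are all that we need to know about assignments.

**LEMMA 2.2.** *If nonnegative integers $\alpha^q_{ik}$ satisfy (3), then some assignment puts at most $\alpha^q_{ik}$ jobs of $J^q\cap U_{ik}$ on machine $i$, for all $q,i,k$. It can be found by one bipartite matching computation per class.*

PROOF. Fix $q$, and replace $\alpha^q_{ik}$ by $\min_{k'\ge k}\alpha^q_{ik'}$. This preserves (3), since $N^q_{k\ell}$ is nondecreasing in $k$ and $\ell$. We may therefore assume that $\alpha^q_{ik}$ is nondecreasing in $k$.

Give each machine slots $1,2,\dots$. If a job of $J^q$ is $k$th from the end in the order of machine $i$, allow it to use slots $1,\dots,\alpha^q_{ik}$ of that machine.

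For a nonempty set $X\subseteq J^q$, choose $k$ and $\ell$ minimal with $X\subseteq U_{1k}\cap U_{2\ell}$. The jobs of $X$ can together use $\alpha^q_{1k}+\alpha^q_{2\ell}\ge|X|$ slots. By Hall's theorem, the jobs of $J^q$ can be matched to distinct slots. Those jobs of $J^q\cap U_{ik}$ that are matched to machine $i$ use slots numbered at most $\alpha^q_{ik}$. □

Since (2) is nondecreasing in each variable, $Z^*$ is the minimum of (2) over all $\alpha^q_{ik}\in\{0,\dots,n\}$ satisfying (3).

### 2.3 A minimum cut formulation

We now use two familiar devices: the unary encoding of inequalities in two integer variables [Hochbaum and Naor 1994], and the representation of suitable binary quadratic functions by cuts [Picard and Ratliff 1975].

PROOF OF THEOREM 2.1. For $r=1,\dots,n$, let the binary variable $x^{qr}_{ik}$ indicate that $\alpha^q_{ik}\ge r$. The constraints become

$$
\begin{aligned}
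x^{qr}_{ik}&\ge x^{q,r+1}_{ik}&&\text{for }r<n,\\
x^{qr}_{1k}+x^{qr'}_{2\ell}&\ge1&&\text{for }r,r'\ge1\text{ with }r+r'=N^q_{k\ell}+1.
\end{aligned}\tag{4}
$$

The objective (2) becomes

$$
\sum_{i,k}d_{ik}\Bigl(\sum_{q,r}r\,\omega_q^2\,x^{qr}_{ik}
+\omega_1\omega_2\sum_{r,r'}\max\{0,\,x^{1r}_{ik}+x^{2r'}_{ik}-1\}\Bigr). \tag{5}
$$

Set $y^{qr}_{ik}:=x^{qr}_{ik}$ if $i+q$ is even, and $y^{qr}_{ik}:=1-x^{qr}_{ik}$ otherwise. The two variables in the second line of (4) differ in the machine but not in the class. The two variables in a maximum in (5) differ in the class but not in the machine. In both cases exactly one of them is complemented.

Hence every constraint has the form $y\le y'$. The objective is an affine function plus a nonnegative combination of terms $\max\{0,y-y'\}$.

This is a minimum cut problem with one node per variable, where value $1$ means that the node is on the source side. A constraint gives an arc $(y,y')$ of infinite capacity. A maximum gives an arc $(y,y')$ whose capacity is its coefficient. Linear terms give arcs at the source or the sink. Lemma 2.2 turns a minimum cut into an optimal assignment.

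Finally, relax the variables to $[0,1]$ and introduce one variable for each maximum. This gives a linear program of the stated size. Given a fractional solution, draw one uniform threshold from $(0,1)$ and round to $1$ exactly those $y$ that exceed it. The constraints remain satisfied, and every term of the objective keeps its value in expectation. So the linear program has value $Z^*$. □

The semidefinite relaxation of [Skutella 2001, Section 5] is not exact in this case. Three unit jobs of unit weight on two identical machines have optimum $4$. Three job vectors at mutual angles $2\pi/3$, orthogonal to the machine vectors, give the value $15/4$.

## 3. FROM DISCREPANCY TO SCHEDULING

Fix $m\ge2$. A *pattern* consists of jobs $1,\dots,n_0$ with positive integer weights and a positive integer $\gamma$. Each job $j$ is eligible for machine $1$ and for one *second machine* $i(j)\ne1$. It has positive integer *positions* on these two machines, related by

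$$
\theta_{i(j),j}=\theta_{1j}+\gamma w_j. \tag{6}
$$

Let $J_i$ be the set of pattern jobs eligible for machine $i$. Let $W$ be the total weight of the pattern, and let $B$ be an integer upper bound on all positions.

For a sign vector $\chi\in\{-1,1\}^{n_0}$, define

$$
D_i(t):=\frac12\sum_{j\in J_i:\ \theta_{ij}\ge t}w_j\chi_j,
\qquad
\Delta(\chi):=\sum_i\int_0^\infty D_i(t)^2\,dt.
$$

We call $\Delta(\chi)$ the *discrepancy* of $\chi$. We interpret $\chi_j=1$ as assigning job $j$ to machine $1$, and $\chi_j=-1$ as assigning it to its second machine.

Condition (6) allows us to cancel the linear part of the scheduling objective without introducing a new weight.

**LEMMA 3.1.** *Given a pattern, the bound $B$, and a rational $\delta\in(0,1)$, one can construct in time polynomial in $W$, $B$, and $1/\delta$ a number $Z_0$ and a scheduling instance with the following properties.*

a) *The $n$ jobs of the instance are the pattern jobs and additional jobs of weight $w_1$. Each additional job has a designated machine. Every optimal assignment respects these designations and assigns the pattern jobs according to some sign vector. Also, $Z^*\le w_{\max}^2n^3$.*

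b) *The assignment given by $\chi$ and the designations has value*

$$
Z(\chi)=Z_0+\tfrac12\Delta(\chi)+\lambda\Bigl(\sum_{j=1}^{n_0} w_j\chi_j\Bigr)^2+\rho(\chi), \tag{7}
$$

*where $\lambda>0$, and $\rho$ is a polynomial of degree at most two with $|\rho(\chi)|\le\delta$ for all sign vectors $\chi$.*

c) *The processing times are polynomially bounded and have a polynomially bounded common denominator. For given $B$, $\gamma$, $\delta$, weights, and second machines, the set of jobs is fixed. The Smith orders, with ties broken by index, then depend only on the lexicographic orders of the sets $J_i$ by $(\theta_{ij},j)$.*

PROOF. First consider the pattern jobs alone, with their positions as ratios, and denote the resulting value by $Z_\theta(\chi)$. Put

$$
T_i(t):=\frac12\sum_{j\in J_i:\ \theta_{ij}\ge t}w_j,
\qquad
\pi_{ij}:=\int_0^{\theta_{ij}}T_i(t)\,dt+\frac{w_j\theta_{ij}}2.
$$

Each $\pi_{ij}$ is a multiple of $1/2$ in $[0,WB]$. In (1) we have $W_i=T_i\pm D_i$, and hence $W_i^2=D_i^2+2T_iW_i-T_i^2$. Consequently,

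$$
Z_\theta(\chi)=\text{const}+\tfrac12\Delta(\chi)+\sum_{j:\ \chi_j=1}w_j(\pi_{1j}-\pi_{i(j),j}). \tag{8}
$$

Let $M$ be the smallest multiple of $w_1$ that is at least $4W^4B/\delta$. Set

$$
S:=2\gamma M,\qquad H:=S(M+W/2),\qquad \eta:=\frac{3WB}{M},\qquad
\varepsilon_j:=\frac{\pi_{1j}-\pi_{i(j),j}}{M}.
$$

Pattern job $j$ receives the ratios

$$
s_{1j}:=S+\theta_{1j}+j\eta,\qquad
s_{i(j),j}:=\theta_{i(j),j}+j\eta+\varepsilon_j.
$$

Since $|\varepsilon_j|\le\eta/3$, the perturbations $j\eta$ and $j\eta+\varepsilon_j$ are positive and strictly increasing in $j$. They are at most $4n_0WB/M\le\delta/W^2<1$.

We add two kinds of jobs of weight $w_1$. Every machine receives $M/w_1$ *tail jobs* of ratio $S+B+1$. Every machine other than machine $1$ also receives $H/w_1$ *head jobs* of ratio $1$. On each machine, the head jobs precede the eligible pattern jobs and the tail jobs follow them.

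Notice that $n\ge H/w_1\ge S+B+1$. An assignment that uses only the ratios defined so far therefore has value at most $w_{\max}^2n^3$. We set all remaining ratios to $2w_{\max}^2n^3$. This gives a) and c).

It remains to compute $Z(\chi)$. By (1), the perturbations change the terms involving only pattern jobs by at most $W^2\cdot\delta/W^2=\delta$. Let $\rho(\chi)$ be this change. It is a polynomial of degree at most two.

Let $A$ be the weight of the pattern jobs on machine $1$. Adding $S$ to their ratios increases the terms involving only pattern jobs by

$$
\frac S2\Bigl(A^2+\sum_{j:\ \chi_j=1}w_j^2\Bigr)
=\text{const}+\frac S2\Bigl(A-\frac W2\Bigr)^2+\sum_{j:\ \chi_j=1}w_j\,\frac{S(W+w_j)}2. \tag{9}
$$

The terms involving pattern job $j$ and an additional job sum to $w_jMs_{1j}$ if $\chi_j=1$. They sum to $w_j(H+Ms_{i(j),j})$ otherwise. Together with the last sums in (8) and (9), they give the indicator of $\chi_j=1$ the coefficient

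$$
w_j\Bigl(\pi_{1j}-\pi_{i(j),j}+\frac{S(W+w_j)}2+M(S-\gamma w_j-\varepsilon_j)-H\Bigr)=0.
$$

Since $A-W/2=\frac12\sum_jw_j\chi_j$, we obtain (7) with $\lambda=S/8$. The number $Z_0$ is the sum of the constant terms, all of which are explicit. □

## 4. A REDUCTION FROM MAXCUT

**THEOREM 4.1.** *For every hard pair $(m,\Omega)$, the problem $\mathrm{R}m\,|\,w_j\in\Omega\,|\sum w_jC_j$ is strongly NP-hard. It has no FPTAS unless P=NP.*

For a hard pair we can choose $a,b,c\in\Omega$ so that one of the following cases applies.

*Case I:* $c<a<b$ and $m\ge2$.

*Case II:* $c=a<b$ and $m\ge3$.

Our pattern has three types of jobs, called $a$-jobs, $b$-jobs, and $c$-jobs, with the corresponding weights. The second machine is always machine $2$, except that it is machine $3$ for the $c$-jobs in Case II. Let $L$ be the least common multiple of $a$ and $b$. Notice that $L>c$.

### 4.1 The construction

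Let $G=(V,E)$ be a graph with $V=\{1,\dots,\nu\}$ and $\nu\ge2$. Put

$$
P:=\binom\nu2,\qquad R:=\nu^2L^2,\qquad K:=4\nu R,\qquad Y:=\nu(2K+1),
$$

$$
\gamma:=2RY,\qquad \Gamma:=(b-a)\gamma,\qquad N:=(P+1)(R+a).
$$

Every job has a *site* $h\in\{1,\dots,N\}$ and an integer *offset* $\phi\in[0,Y]$. Its position on machine $1$ is $h\Gamma+\phi$, and its other position is given by (6). All positions are at most $B:=N\Gamma+\gamma(b+1)$.

Number all $P$ pairs of vertices, whether or not they are edges. Associate the $r$th pair $e$ with the site $h_e:=r(R+a)$.

For $v\in V$, let $o_v:=(v-1)(2K+1)$. We divide the range $(0,Y]$ of offsets into three *strips* per vertex:

- the *main strip* $(o_v,\,o_v+K]$;
- the *contact strip* $(o_v+K,\,o_v+K+1]$;
- the *empty strip* $(o_v+K+1,\,o_v+2K+1]$.

Main strips and empty strips are called *long*.

A *switch* of size $q$ on $(\phi,\phi']$ consists of $2q$ jobs of one type at one site. Its $q$ *left jobs* have offset $\phi$, and its $q$ *right jobs* have offset $\phi'$. Let $w$ be their weight. Given signs $\chi$, the *net value* of the switch is $\frac w2\sum_j\chi_j$, summed over its jobs. This is a multiple of $w$. The switch is *closed* if its net value is zero.

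Suppose that $y$ right jobs have sign $1$. On either of its two machines, the switch contributes to $D_i$

- its net value, up to and including its left position;
- the value $wy-wq/2$, from there up to and including its right position;
- zero afterwards.

A closed switch can have any $y\in\{0,\dots,q\}$.

The pattern consists of the following switches.

1. For every vertex $v$, each site $1,\dots,N$ has an $a$-switch of size $L/a$ on the main strip of $v$. Each site $1,\dots,N-1$ has a $b$-switch of size $L/b$ on that strip.
2. For every pair $e$, site $h_e$ has a $c$-switch of size $1$ on $(0,Y]$. We call it the *coupler* of $e$.
3. For every pair $e=\{v,v'\}$ with $v<v'$, the $a$-switch of $v$ and the $b$-switch of $v'$ at site $h_e$ are called *extendable*. If $e\in E$, we increase the offsets of their right jobs by one, so that these switches also cover their contact strips.

For $\sigma\in\{-1,1\}^V$, let $\operatorname{cut}_G(\sigma)$ be the number of edges whose ends have different signs. Let $\operatorname{mc}(G)$ be its maximum. Theorem 4.1 relies on the following lemma, which is proved in Subsection 4.3.

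**LEMMA 4.2.** *There is a number $\Delta_G$, computable in polynomial time, with the following properties.*

a) *Every sign vector $\chi$ satisfies $\Delta(\chi)\ge\Delta_G-Lc\cdot\operatorname{mc}(G)$.*

b) *For every $\sigma\in\{-1,1\}^V$ there is a sign vector $\chi^\sigma$, independent of $E$, that closes all switches and satisfies $\Delta(\chi^\sigma)=\Delta_G-Lc\cdot\operatorname{cut}_G(\sigma)$.*

### 4.2 The discrepancy within a strip

On each machine, every switch lies in a *window* $[r\gamma,r\gamma+Y]$ for some integer $r$. Consecutive windows are separated by *corridors* of length $\gamma-Y$. We number $2N$ of the windows as follows, for $h=1,\dots,N$.

- Window $2h-1$ starts at $h\Gamma+\gamma a$ on machine $2$. It contains the $a$-switches of site $h$ and the $b$-switches of site $h-1$, if any.
- Window $2h$ starts at $h\Gamma$ on machine $1$. It contains all switches of site $h$.

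Thus $a$-switches and $b$-switches alternately link consecutive numbered windows.

Call an index *marked* if its window contains a coupler. The coupler of $e$ marks the index $2h_e$. In Case I, if $\kappa:=(a-c)/(b-a)$ is an integer, it also marks $2(h_e-\kappa)-1$, and then $1\le\kappa<a$. In all other situations the coupler is alone in its window on its second machine. In particular, the indices marked by $e$ lie in $(2h_e-2a,\,2h_e]$, and the indices $2h_e\pm1$ are unmarked.

We will see that the discrepancy in a long strip is governed by a sum

$$
F(u):=\sum_{k=1}^{2N}(u_k-u_{k-1}+\xi_k)^2. \tag{10}
$$

Here $\xi_k\in\{-c/2,c/2\}$ for marked $k$, and $\xi_k=0$ otherwise. The sequence $u$ satisfies $u_0=u_{2N}=\beta$ for some $\beta\in\{0,L/2\}$. For $0<k<2N$ it satisfies

$$
u_k\in a\mathbb Z\ \text{ if $k$ is odd},\qquad u_k\in b\mathbb Z\ \text{ if $k$ is even}. \tag{11}
$$

Let $F_0:=\sum_k\xi_k^2$. This number does not depend on the signs of the $\xi_k$, and $F_0\le Pc^2/2\le R/4$.

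A *ramp* is a sequence $u_0,\dots,u_{R+1}$ with $u_0=L/2$ and $u_{R+1}\in L\mathbb Z$ that satisfies (11) for $k\ge1$. Let $\tau$ be the minimum of $\sum_{k=1}^{R+1}(u_k-u_{k-1})^2$ over all ramps. The ramp that drops to zero at once shows that $\tau\le L^2/4$.

**LEMMA 4.3.** *The following statements hold for all choices of the signs of the $\xi_k$.*

a) *If $\beta=0$, then $F(u)\ge F_0$, with equality exactly when $u=0$.*

b) *If $\beta=L/2$, then $F(u)\ge F_0+2\tau$. Equality implies that the entries $u_{R+1},\dots,u_{2N-R-1}$ all equal the same multiple of $L$.*

c) *If $\beta=L/2$, equality is attained by two sequences with entries in $[0,L]$, for which this multiple is $0$ and $L$, respectively. They do not depend on the signs. Both sequences and $\tau$ can be computed in polynomial time.*

PROOF. Since $F_0+2\tau<R$, we may assume in a) and b) that $F(u)<R$. Consider the following ranges of $R$ unmarked indices:

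- the range $2,\dots,R+1$;
- the range $2h_e+1,\dots,2h_e+R$, for every pair $e$ except the last;
- the range $2N-R,\dots,2N-1$.

The corresponding terms of (10) are nonnegative integers. Each range therefore contains an index $k$ with $u_k=u_{k-1}$, and by (11) this common value is a multiple of $L$. Choose one such index in each range and split the sum (10) at these indices. We obtain two end pieces and one inner piece for each coupler.

An inner piece contains one or two marked indices. If $u$ is constant on the piece, it costs exactly $c^2/4$ per marked index. We claim that otherwise it costs strictly more.

Consider the first and the last nonzero step $u_k-u_{k-1}$ in the piece. The first leaves a multiple of $L$, and the last arrives at one. By (11), both have absolute value at least $a$. There are three possibilities.

- One of the two steps has an unmarked index. Its term alone is at least $a^2>c^2/2$.
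- They have the same marked index. Then this is the only nonzero step, so it is a multiple of $L$. Its term is at least $(L-c/2)^2>c^2/4$. The other marked index, if present, contributes $c^2/4$.
- They have different marked indices. This happens only in Case I, where $a>c$. Both terms are at least $(a-c/2)^2>c^2/4$.

This proves the claim. The inner pieces together cost at least $F_0$, with equality only if $u$ is constant throughout them.

If $\beta=0$, the end pieces cost zero only if $u$ vanishes on them. This proves a). If $\beta=L/2$, the first piece becomes a ramp when its last value is repeated, so it costs at least $\tau$. The same holds for the last piece read backwards, since $k$ and $2N-k$ have the same parity. This proves b).

For c), truncate the entries of an optimal ramp to $[0,L]$. The result is again a ramp, and no step becomes longer. An optimal ramp with entries in $[0,L]$ can therefore be found by a shortest path computation. The reflection $u\mapsto L-u$ shows that we may let it end in either $0$ or $L$. Use this ramp at the beginning of the sequence, its reverse at the end, and a constant in between. □

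### 4.3 The discrepancy of the pattern

PROOF OF LEMMA 4.2. Set

$$
\Delta_G:=\frac{PYc^2}{2}+2\nu K\tau+|E|L^2.
$$

The three terms are at most $RY/4$, $RY/4$, and $R/2$. Hence $\Delta_G<RY\le\gamma-Y$. To prove a), it suffices to consider a sign vector $\chi$ with $\Delta(\chi)\le\Delta_G$. We determine its structure in three steps.

*Step 1: Corridors.* On a corridor, $D_i$ is a sum of net values and hence an integer. Since $\Delta(\chi)<\gamma-Y$, it must be zero. The net values of the switches in any window therefore sum to zero.

Let $A_h$, $B_h$, and $C_h$ be the sums of the net values of the $a$-, $b$-, and $c$-switches of site $h$. We claim that all these numbers vanish. Otherwise, let $h$ be the largest site for which one of them does not.

On machine $2$, the $b$-switches of site $h$ share their window only with switches of larger sites, since $a,c<b$. Thus $B_h=0$. Window $2h$ then gives $A_h+C_h=0$, where $A_h\in a\mathbb Z$ and $|C_h|\le c$. In Case I we have $c<a$, so both numbers are zero. In Case II a coupler is alone in its window on machine $3$, so $C_h=0$ and again $A_h=0$. This contradiction proves the claim.

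In particular, every coupler is closed. The coupler of $e$ contributes $c\sigma_e/2$ at all offsets in $(0,Y]$, for some sign $\sigma_e$.

*Step 2: Long strips.* Fix an offset in a long strip. Let $f_h$ and $g_h$ be the total contributions of the $a$-switches and of the $b$-switches of site $h$ at this offset, with $g_0=g_N=0$. Put $\beta=L/2$ for a main strip and $\beta=0$ for an empty strip. Define

$$
u_{2h-1}:=\beta+f_h\quad(1\le h\le N),\qquad u_{2h}:=\beta-g_h\quad(0\le h\le N).
$$

Then $u_0=u_{2N}=\beta$, and (11) holds. Apart from couplers, the values of $D_i$ in windows $2h-1$ and $2h$ are

$$
f_h+g_{h-1}=u_{2h-1}-u_{2h-2}\qquad\text{and}\qquad f_h+g_h=u_{2h-1}-u_{2h}.
$$

Summed over the numbered windows, the strip thus contributes $K\cdot F(u)$ to $\Delta(\chi)$, for suitable signs of the $\xi_k$. Call the strip *tight* if equality holds in Lemma 4.3 a) or b), respectively.

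The windows that contain only a coupler contribute $PYc^2/2-F_0Y$ in total. Windows without jobs contribute nothing. If all long strips are tight, everything except the contact strips of the numbered windows therefore contributes

$$
\frac{PYc^2}2-F_0Y+2\nu KF_0+2\nu K\tau\;=\;\Delta_G-|E|L^2-\nu F_0. \tag{12}
$$

The numbers $F(u)$, $F_0$, and $\tau$ are multiples of $1/4$. A long strip that is not tight adds at least $K/4=\nu R$ to (12). Since $\nu R>|E|L^2+\nu F_0$, this would contradict $\Delta(\chi)\le\Delta_G$. So all long strips are tight.

By Lemma 4.3 a), we have $f_h=g_h=0$ in every empty strip. In the empty strip of $v$, these numbers are the sums of the net values of the $a$-switches and of the $b$-switches of the vertices $v'>v$ at site $h$. Together with $A_h=B_h=0$, this shows that all switches are closed.

It follows that $0\le u_k\le L$ in every main strip. By Lemma 4.3 b), each vertex $v$ has a sign $\sigma_v$ such that, in its main strip,

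$$
f_{h_e}=\frac{L\sigma_v}{2}\quad\text{and}\quad g_{h_e}=-\frac{L\sigma_v}2\qquad\text{for every pair }e. \tag{13}
$$

*Step 3: Contact strips.* As all switches are closed, only couplers and extended switches contribute in the contact strips. The couplers alone would give a total of $\nu F_0$ in the numbered windows.

Let $e=\{v,v'\}\in E$ with $v<v'$. Its two extended switches keep the values (13) in their contact strips. On machine $2$ they lie in the unmarked windows $2h_e\pm1$, where each adds $L^2/4$. On machine $1$ they meet the coupler of $e$, and together they add

$$
\Bigl(\frac{c\sigma_e+L\sigma_v}2\Bigr)^2+\Bigl(\frac{c\sigma_e-L\sigma_{v'}}2\Bigr)^2-\frac{c^2}2
=\frac{L^2}2+\frac{Lc}2\,\sigma_e(\sigma_v-\sigma_{v'}).
$$

Adding all contributions to (12), we obtain

$$
\Delta(\chi)=\Delta_G+\frac{Lc}2\sum_{e=\{v,v'\}\in E,\ v<v'}\sigma_e(\sigma_v-\sigma_{v'}). \tag{14}
$$

An uncut edge contributes zero to the sum, and a cut edge contributes at least $-2$. This proves a).

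For b), let $\sigma\in\{-1,1\}^V$ be given. Close all switches. Choose the switches of each vertex $v$ so that its main strip realizes the sequence of Lemma 4.3 c) with middle value $L(1+\sigma_v)/2$. This is possible because the sequence satisfies (11) and has entries in $[0,L]$. For every pair $e=\{v,v'\}$ with $v<v'$, set $\sigma_e:=-\sigma_v$.

These choices do not depend on $E$. The corridors contribute nothing and all long strips are tight, so (14) applies. Its value is $\Delta_G-Lc\cdot\operatorname{cut}_G(\sigma)$. □

The form of MaxCut in (14), with an auxiliary sign for each edge, also underlies the hardness proof for the cut norm in [Alon and Naor 2006].

PROOF OF THEOREM 4.1. MaxCut is NP-hard on unweighted graphs [Garey et al. 1976]. Given $G$, apply Lemma 3.1 with $\delta=1/4$ to the pattern above. Since $a,b,c$ are fixed, $W$ and $B$ are polynomial in $\nu$.

The vectors $\chi^\sigma$ close all switches, so the term with coefficient $\lambda$ in (7) vanishes for them. For all other vectors it is nonnegative. Lemma 4.2 gives

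$$
\Bigl|Z^*-\Bigl(Z_0+\frac{\Delta_G}2-\frac{Lc}2\operatorname{mc}(G)\Bigr)\Bigr|\le\delta. \tag{15}
$$

Since $Lc/2\ge1$, an integer $k$ satisfies $\operatorname{mc}(G)\ge k$ if and only if $Z^*\le Z_0+\Delta_G/2-Lck/2+1/4$.

All weights belong to $\Omega$. After multiplication by their common denominator, the processing times are polynomially bounded integers. This proves strong NP-hardness. The objective values are then polynomially bounded integers as well, so an FPTAS would solve these instances exactly in polynomial time. □

## 5. THE SIZE OF SEMIDEFINITE RELAXATIONS

### 5.1 The model

A *frame* consists of a set of weighted jobs and a total order of these jobs for each machine. An instance *fits* the frame if it has these jobs and weights and if the given orders are Smith orders.

We use the model of [Braun et al. 2015]. A *semidefinite relaxation of size $r$* for a frame consists of

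- the intersection $\mathcal K$ of an affine space with the cone of positive semidefinite $r\times r$ matrices;
- a point $X^\mu\in\mathcal K$ for every assignment $\mu$ of jobs to machines;
- an affine function $\varphi_I$ for every fitting instance $I$, such that $\varphi_I(X^\mu)$ is the value of $\mu$ in $I$.

The relaxation has *gap* at most $g$ if $Z^*\le g\cdot\inf_{\mathcal K}\varphi_I$ for all fitting instances. It is *exact* if this holds with $g=1$. Linear relaxations are the special case of diagonal matrices. No part of a relaxation has to be efficiently computable.

The model includes the vector program of [Skutella 2001, Section 5] with its triangle constraints. It also includes the semidefinite program of [Bansal et al. 2016] and every level of the sum-of-squares hierarchy over the assignment constraints. It does not cover formulations whose constraints contain the numerical processing times, such as time-indexed programs.

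**THEOREM 5.1.** *Fix $m$ and $\Omega$, and consider frames with $m$ machines and weights in $\Omega$.*

a) *If $(m,\Omega)$ is easy, every frame with $n$ jobs has an exact linear relaxation of size $O(n^3)$.*

b) *If $(m,\Omega)$ is hard, there is a constant $\zeta>0$ with the following property. For infinitely many $n$, there is a frame with $n$ jobs for which every semidefinite relaxation with gap at most $1+n^{-4}$ has size at least $2^{n^\zeta}$.*

### 5.2 Tools from the theory of psd rank

The *psd rank* of a nonnegative matrix $A$ is the least $r$ such that $A_{st}=\operatorname{tr}(U_sV_t)$ for positive semidefinite $r\times r$ matrices $U_s$ and $V_t$. It is subadditive, and it is at most one for the outer product of two nonnegative vectors.

A *degree-$d$ pseudo-density* is a function $D:\{0,1\}^k\to\mathbb R$ with $\mathrm E[D]=1$ and $\mathrm E[Dg^2]\ge0$ for every polynomial $g$ of degree at most $d/2$. Expectations refer to the uniform distribution.

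We use three known results.

**(F1)** [Gouveia et al. 2013; Braun et al. 2015] Let $\mathcal K$ be as above, let $X_t\in\mathcal K$, and let $\psi_s$ be affine functions that are nonnegative on $\mathcal K$. Then the matrix $(\psi_s(X_t))_{s,t}$ has psd rank at most $r+1$.

**(F2)** [Lee et al. 2015] Let $f:\{0,1\}^k\to[0,1]$. Suppose that $\mathrm E[Df]<-\epsilon$ for some degree-$d$ pseudo-density $D$ and some $\epsilon\in(0,1]$. For $\nu\ge2k$, consider the matrix with entries $f(x_T)$. Here $T$ ranges over the $k$-element subsets of $\{1,\dots,\nu\}$, and $x_T$ is the restriction of $x\in\{0,1\}^\nu$ to $T$. This matrix has psd rank at least

$$
\Bigl(\frac{c_0\,\epsilon\,\nu}{d\,k^2\,\|D\|_\infty\log\nu}\Bigr)^{d/4}
\Bigl(\frac{\epsilon}{\|D\|_\infty}\Bigr)^{3/2}\sqrt{\mathrm E[f]},
$$

where $c_0>0$ is an absolute constant.

**(F3)** [Lee et al. 2015], building on [Grigoriev 2001]. For odd $k\ge3$, there is a degree-$k$ pseudo-density $D$ on $\{0,1\}^k$ with $\|D\|_\infty\le k^{3/2}$ and $\mathrm E\bigl[D(x)\,(k/2-\sum_vx_v)^2\bigr]=0$.

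### 5.3 Proof of the bounds

Our reduction represents cut values only up to the error $\rho$. As in the reductions of [Braun et al. 2018], we absorb the error in a matrix of small nonnegative rank.

PROOF OF THEOREM 5.1. For $m=1$ there is only one assignment. For a single weight $w$, use the bipartite assignment polytope of [Horn 1973; Bruno et al. 1974], in which placing job $j$ in the $k$th position from the end of machine $i$ costs $kwp_{ij}$. The remaining easy case is Theorem 2.1. This proves a).

For b), let $k$ be a large odd integer and put $\nu:=k^8$. For every graph $G$ on $V=\{1,\dots,\nu\}$, construct the pattern of Section 4. Apply Lemma 3.1 with $\delta:=1/(32n_0^2)$, numbering the right jobs of extendable switches last among the pattern jobs.

We first show that all resulting instances fit one frame. Before a switch is extended, its right jobs follow all other jobs with the same position in the lexicographic order. After it is extended, they occupy the next integer position, which no other switch uses. So the lexicographic orders do not depend on $G$, and Lemma 3.1 c) applies. The number $n$ of jobs in this frame is at least $\nu$ and is polynomially bounded in $k$.

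Take a relaxation of size $r$ and gap at most $1+n^{-4}$ for this frame. Let $\varphi_G$ be the objective for the instance obtained from $G$. Let $X^\sigma$ be the point of the assignment given by $\chi^\sigma$; it does not depend on $G$. Since $Z^*\le b^2n^3$, we have $\varphi_G\ge Z^*-b^2/n$ on $\mathcal K$.

Write $Z_{0,G}$ and $\rho_G$ for the constant and the error in (7), and define

$$
\psi_G(X):=\frac2{Lc}\Bigl(\varphi_G(X)-Z_{0,G}-\frac{\Delta_G}2\Bigr)+\operatorname{mc}(G)+\frac1{16}.
$$

Inequality (15) holds for the present $\delta$ as well. As $Lc\ge2$, it gives $\psi_G\ge 1/16-\delta-b^2/n\ge0$ on $\mathcal K$ for large $k$. By (7) and Lemma 4.2 b),

$$
\operatorname{mc}(G)-\operatorname{cut}_G(\sigma)+\frac18
=\psi_G(X^\sigma)+\Bigl(\frac1{16}-\frac2{Lc}\rho_G(\chi^\sigma)\Bigr). \tag{16}
$$

Written as a multilinear polynomial, $\rho_G$ has at most $n_0^2$ coefficients. Each is an average of values $\pm\rho_G(\chi)$, so it has absolute value at most $\delta$. Their absolute values thus sum to at most $1/32$.

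The bracket in (16) is therefore a nonnegative combination of the functions $1$, $1\pm\chi^\sigma_j$, and $1\pm\chi^\sigma_j\chi^\sigma_{j'}$ of $\sigma$, with coefficients depending only on $G$. There are at most $2n_0^2$ such functions. By (F1), the matrix (16), indexed by $G$ and $\sigma$, has psd rank at most $r+1+2n_0^2$.

Now keep only those rows in which $E$ is a clique on a $k$-element set $T$. Put $x_v:=(1+\sigma_v)/2$. Then

$$
\operatorname{mc}(G)=\frac{k^2-1}4,\qquad
\operatorname{cut}_G(\sigma)=\frac{k^2}4-\Bigl(\frac k2-\sum_{v\in T}x_v\Bigr)^2.
$$

The entries of this submatrix are $k^2f(x_T)$, where

$$
f(x):=\frac1{k^2}\Bigl(\Bigl(\frac k2-\sum_{v=1}^kx_v\Bigr)^2-\frac18\Bigr).
$$

Since $k$ is odd, $f$ takes values in $[1/(8k^2),1]$. The pseudo-density of (F3) gives $\mathrm E[Df]=-1/(8k^2)$. Applying (F2) with $d=k$, $\epsilon=1/(9k^2)$, and $\nu=k^8$, we get

$$
r+1+2n_0^2\;\ge\;\Bigl(\frac{c_0\,k^{3/2}}{72\log k}\Bigr)^{k/4}k^{-O(1)}.
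$$

Thus $r\ge2^k$ for all large odd $k$. Since $n$ is polynomially bounded in $k$, part b) follows. □

## 6. CONCLUSION

For a fixed number of unrelated machines and a fixed set of weights, there is exactly one polynomial case beyond the classical ones, unless P=NP. It is the case of two machines and two weights, where the scheduling problem is a minimum cut problem. With one more machine or one more weight, the problem contains MaxCut. In the model of Section 5, the same boundary separates exact linear relaxations of polynomial size from semidefinite relaxations that need size $2^{n^{\Omega(1)}}$.

Our lower bounds concern inverse polynomial errors. For algorithms, hardness for a constant error is ruled out by the approximation scheme of [Afrati et al. 1999], unless P=NP. For a particular relaxation, such as Skutella's semidefinite program for two machines, our results do not determine the constant gap.

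The linear program of Section 2 depends on the two Smith orders, whereas the classical one for equal weights does not. It would be interesting to know whether two machines and two weights also admit an exact relaxation of polynomial size that is independent of these orders.
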